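# Improved Tracking Error Bounds for Online Learning Control of Periodic Motions based on Local Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Locally growing random trees of Gaussian processes (LoG-GPs) learn in real time by limiting each local model to $\bar N$ samples. The known tracking error bound for LoG-GP feedback linearization with gain $k_c$ never falls below order $1/(k_c\sqrt{\bar N})$, however much data is collected. We show that the same control law can be far more accurate. We consider a squared exponential prior, a periodic reference without self-intersections, non-resonant sampling, a small initial error, and trees that split along the phase of the reference with narrow overlaps. If $k_c$ and $\bar N$ exceed polylogarithmic thresholds, the tracking error after $N$ samples is $\tilde O(N^{-1/2}+1/(k_c\bar N))$, uniformly in time and with high probability. This holds up to $N=\bar N^{3/2}$ for periodic sampling, and beyond that with a small sampling jitter. Neither exponent can be improved. For a modified learner, we also derive an explicit bound for arbitrary bounded references. Under a small-gain condition, it gives asymptotically exact tracking of the periodic references above with fixed $\bar N$ and fixed gain.

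## I. INTRODUCTION

Wearable robots and other embedded systems often repeat a motion many times while their dynamics are only partly known. Each repetition provides new measurements, but a real-time processor can include only a few of them in one regression problem. It is therefore important to know how this limit affects tracking accuracy.

Gaussian process (GP) regression [1] is attractive here because its prediction error can be bounded. LoG-GPs [2] reduce its cost by distributing the data over a tree of experts with at most $\bar N$ samples each. Lederer, Zhang, Tesfazgi and Hirche [3, Theorem 3] proved an ultimate tracking error bound for feedback linearization with this model. Like the earlier results [4], [5], it treats the pointwise prediction error bound as a worst-case disturbance. Later work keeps this starting point. It includes the time-varying bound in [6], which yields vanishing errors for exact GPs trained episodically on growing data sets, the bound for streaming experts in [7], and the delay-aware analysis in [8]. An expert with $\bar N$ noisy samples has a posterior standard deviation of order at least $\bar N^{-1/2}$, so bounds proportional to it cannot fall below this scale.

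This paper passes that scale by analyzing how the closed loop averages the errors of successive experts. We obtain three results.

1. Consider periodic references, the squared exponential kernel and phase-based splits, under the assumptions of Section II. We improve the dependence on $\bar N$ in [3, Theorem 3] from $\bar N^{-1/2}$ to $\bar N^{-3/4}$ for periodic sampling, and to $\bar N^{-1}$ with jitter, up to logarithms. The control law and the aggregation rule are unchanged. The gain condition no longer involves the Lipschitz constant of the aggregated model.
2. In the same setting, the exponents in the resulting bound $\tilde O(N^{-1/2}+1/(k_c\bar N))$ are optimal.
3. For a modified learner and a small-gain condition, we give an explicit bound for any bounded reference. It can vanish although $\bar N$ is fixed.

Several ingredients are known from other settings. Linear functionals of a regression function can be estimated faster than its values [9], [10]. Averaging local estimators reduces their variance but not their regularization bias [11]. Feedback loops attenuate rapidly varying signals [12]. The difficulty here is that the training inputs, the tree and the query path all depend on the measurement noise through the closed loop.

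Section II states the problem and Section III describes the learner. The main bound and its optimality are presented in Section IV, and the modified learner in Section V. Section VI concludes. The theorems are proved in the Appendix.

## II. PROBLEM DESCRIPTION

As in [3], we consider systems
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{d-1}=x_d,\quad \dot x_d=f(x)+g(x)u,\tag{1}$$
where $d\ge2$, $g>0$ is known and $f$ is unknown. The reference is $x_{\rm ref}=[r\ \dot r\ \cdots\ r^{(d-1)}]^T$ with $r\in C^d$, and the tracking error is $e=x-x_{\rm ref}$. Given a model $\tilde\mu$, the control law is
$$u=\frac{1}{g(x)}\Big(-\tilde\mu(x)-k_c\lambda^Te+r^{(d)}\Big).\tag{2}$$
Here $\lambda=[\lambda_1\ \cdots\ \lambda_{d-1}\ 1]^T$, and $P_\lambda(z)=z^{d-1}+\lambda_{d-1}z^{d-2}+\dots+\lambda_1$ is Hurwitz. This gives
$$\dot e=Ae+bw,\qquad w(t)=f(x(t))-\tilde\mu(x(t)),\tag{3}$$
where $A$ is the companion matrix with last row $-k_c\lambda^T$ and $b=[0\ \cdots\ 0\ 1]^T$.

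*Notation:* We write $G(t)=\exp(At)b$ and $\mathbb S=\mathbb R/\mathbb Z$. Arcs $I\subset\mathbb S$ are half-open and have length $|I|$. Times are reduced modulo one when compared with arcs. The symbol $\tilde O$ hides powers of $\log(N_*/\delta)$, where $N_*$ is the sample budget and $\delta$ the failure probability.

**Assumption 1.** The function $f$ is a sample from $\mathcal{GP}(0,k)$ with $k(x,x')=\sigma_f^2\exp(-\sum_i(x_i-x_i')^2/(2l_i^2))$.

This is the kernel employed in [3]. We measure time in periods of the reference.

**Assumption 2.** The reference has period one. There are a closed tube $\Omega$ of positive radius around its orbit and a $C^2$ map $\phi$ from a neighborhood of $\Omega$ to $\mathbb S$ such that $\phi(x_{\rm ref}(t))=t$.

For a simple closed $C^3$ orbit with nonzero velocity, the nearest-point projection provides such a phase function.

**Assumption 3.** The data are $x^{(n)}=x(t_n)$ and $y_n=f(x^{(n)})+\epsilon_n$, with $t_n=n\tau-\xi_n$. The noise is $\epsilon_n\sim\mathcal N(0,\sigma_{\rm on}^2)$, and $\xi_n$ is uniform on $[0,\tau_J]$ with $0\le\tau_J\le\tau\le1$. These variables and $f$ are independent. For some $C_\tau$, all $N$ and all arcs $I$,
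$$\big|\#\{n\le N:n\tau\in I\}-N|I|\big|\le C_\tau N^{1/3}.\tag{4}$$

The case $\tau_J=0$ is the periodic sampling of [3]. Condition (4) prevents the samples from returning to the same few phases. It holds for almost every $\tau$ and for every quadratic irrational [13, Ch. 2].

The $n$-th pair enters the model at time $n\tau$. As in the transmission scheme of [3], learning stops after a finite budget $N_*$. At time $t$, the model thus contains $N(t)=\min\{\lfloor t/\tau\rfloor,N_*\}$ pairs. We seek a bound on $\|e(t)\|$ in terms of $N(t)$ and $\bar N$ that holds both during and after learning.

## III. ONLINE LEARNING BASED ON LOCAL GAUSSIAN PROCESSES

### A. Gaussian Process Regression

An expert with kernel matrix $K$, kernel vector $\mathbf k(x)$ and targets $y$ has the posterior
$$\mu(x)=\mathbf k(x)^T(K+\sigma_{\rm on}^2\mathrm I)^{-1}y,\qquad \sigma^2(x)=\sigma_f^2-\mathbf k(x)^T(K+\sigma_{\rm on}^2\mathrm I)^{-1}\mathbf k(x).$$
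Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\Phi$ be the operator that evaluates functions at the training inputs. Put $M=\Phi^*\Phi+\sigma_{\rm on}^2\mathrm I$. Then $M\mu=\Phi^*y$, that is,
$$\sum_iq(x^{(i)})\big(y_i-\mu(x^{(i)})\big)=\sigma_{\rm on}^2\langle q,\mu\rangle_k\qquad\forall q\in\mathcal H.\tag{5}$$
Moreover, $\sigma^2(x)=\sigma_{\rm on}^2\langle k(x,\cdot),M^{-1}k(x,\cdot)\rangle_k$. With at most $\bar N$ samples we have $\|M\|\le\sigma_{\rm on}^2+\bar N\sigma_f^2$, so that
$$\sigma^2(x)\ge\frac{\sigma_f^2\sigma_{\rm on}^2}{\sigma_{\rm on}^2+\bar N\sigma_f^2}.\tag{6}$$

### B. Locally Growing Trees with Phase Cuts

A LoG-GP [2] starts with one expert and splits a leaf whenever it holds $\bar N$ samples. Samples are routed at random by Lipschitz probability functions, which we call gates. The product of the gates along the path to leaf $l$ is its weight $\omega_l$, and the prediction is the convex combination
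$$\tilde\mu(x)=\frac{\sum_l\omega_l(x)\sigma_l^{-2}(x)\mu_l(x)}{\sum_l\omega_l(x)\sigma_l^{-2}(x)}.\tag{7}$$

The gates are left open in [3], and we choose them as follows. Divide $\mathbb S$ into $J=N_*^2$ equal cells, and call a union of consecutive cells a *grid arc*. The root corresponds to $\mathbb S$. A full leaf is cut into two grid arcs, each with at least one third of its length. Subject to this restriction, the cut may depend arbitrarily on the data collected so far. At each cut, the gate passes between zero and one linearly in $\phi(x)$, on a centered ramp of width $1/J$. A full leaf consisting of one cell discards further samples, which we show does not happen with high probability.

Each sample lies on at most one ramp. Its routing can therefore be realized with one independent variable $U_n$, uniform on $[-\frac1{2J},\frac1{2J}]$. Sample $n$ belongs to the leaf whose arc $I_l$ contains
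$$\theta_n=\phi(x^{(n)})+U_n,$$
and $\omega_l(x)=\Pr(\phi(x)+U\in I_l)$ for a fresh copy $U$. At most two experts are active at any state in $\Omega$.

## IV. IMPROVED TRACKING ERROR BOUNDS

### A. Limitation of the Pointwise Bound

Let $A^TP+PA=-Q$ with $Q$ positive definite, and let $p_d$ be the last column of $P$. Provided the denominator is positive, [3, Theorem 3] gives the ultimate bound
$$\frac{2\|p_d\|\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}}{\lambda_{\min}(Q)-2\|p_d\|(L_f+L_{\tilde\mu})}\ \max_{t'\le t}\eta(x_{\rm ref}(t')).\tag{8}$$
Here $L_f$ and $L_{\tilde\mu}$ are Lipschitz constants of $f$ and $\tilde\mu$. The prediction error bound $\eta$ is at least a convex combination of the $\sigma_l$.

The $(1,1)$ entry of the Lyapunov equation reads $2k_c\lambda_1P_{1d}=Q_{11}$. The fraction in (8) is therefore at least $1/(k_c\lambda_1)$. By (6), the bound (8) is at least $c/(k_c\sqrt{\bar N})$ for a constant $c>0$, whatever the gates, the matrix $Q$ and the data.

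### B. Bound based on Averaging

The disturbance $w$ acts on $e$ only through integrals. By (5), the residuals of each expert almost sum to zero. The training inputs also form a quadrature rule along the orbit. Integrals of $w$ thus behave like averages of the noise over many experts, which leads to our main result.

**Theorem 1.** Consider the system (1) with the control law (2) and the LoG-GP of Section III-B, under Assumptions 1–3. There is a constant $C_0$, depending only on $d$, $k$, $\sigma_{\rm on}$, $\lambda$, $\tau$, $x_{\rm ref}$, $\Omega$ and $\phi$, with the following property. Let $\delta\in(0,1/3)$ and $L=C_0\log^{(d+1)/2}(N_*/\delta)$. Suppose that
$$k_c\ge C_0L,\qquad N_*\ge\bar N\ge L^{24},\qquad\|e(0)\|\le1/C_0,\tag{9}$$
and that $N_*\le\bar N^{3/2}$ or $\tau_J\ge\bar N^{-1/2}$. Then, with probability at least $1-\delta$,
$$\|e(t)\|\le L^3\Big(\frac1{\sqrt{N(t)}}+\frac1{k_c\bar N}\Big)\qquad\forall t\ge\tau.\tag{10}$$

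*Proof:* See Appendix B. ∎

The ultimate bounds compare as follows for a polylogarithmic gain, with logarithmic factors omitted.

| Result | Sampling | Budget $N_*$ | Ultimate bound |
|---|---|---|---|
| [3, Theorem 3] | periodic | any | $\bar N^{-1/2}$ at best |
| Theorem 1 | periodic | $\bar N^{3/2}$ | $\bar N^{-3/4}$ |
| Theorem 1 | jitter $\bar N^{-1/2}$ | $\bar N^{2}$ | $\bar N^{-1}$ |

The gain condition also changes. The constant $L_{\tilde\mu}$ in (8) depends on the learned model and on the slopes of the gates. Condition (9) involves neither.

**Remark 1.** Theorem 1 does not contain [3, Theorem 3] as a special case, since the latter admits general references, gates, kernels and initial errors. The constant $C_0$ and the powers of $L$ have not been optimized. The result is a scaling law, and we claim no numerical advantage for small $\bar N$.

**Remark 2.** The bound can serve as the tube in the networked architecture of [3]. Let $\vartheta$ be the right side of (10) at time $t$. On the event of the theorem, the phase stays in a known arc of length $\Delta T+O(\vartheta)$ during $[t,t+\Delta T]$. The required experts can thus be identified without random sampling. By (14) below, they hold at most $N(t)(\Delta T+O(\vartheta))+2\bar N$ of the pairs collected up to time $t$.

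### C. Optimality of the Exponents

Both terms in (10) reflect actual behavior of the controller. The first stems from the average of the noise. The second stems from the shrinkage of each expert towards its prior mean.

**Theorem 2.** In the setting of Theorem 1, let $e(0)=0$, $\delta=\exp(-\log^5\bar N)$ and $k_c=L^5$.

(a) Let $\tau_J=\tau$ and $N_*=\lfloor\bar N^{9/4}\rfloor$. For all large $\bar N$,
$$\Pr\Big(\limsup_{t\to\infty}\|e(t)\|\ge\frac1{k_c\bar N}\Big)>\delta .$$

(b) Let $\tau_J=0$ and $N_*=\lfloor\bar N^{3/2}\rfloor$. For any fixed $m\ge0$ and $p>1/2$,
$$\Pr\big(\|e(t)\|\le L^mN(t)^{-p}\ \ \forall t\ge\tau\big)\to0\qquad(\bar N\to\infty).$$

*Proof:* See Appendix C. ∎

In case (a), Theorem 1 gives the ultimate bound $2L^3/(k_c\bar N)$. It is therefore optimal at this confidence level up to a polylogarithmic factor. In case (b), the second term of (10) is at most $L^3N(t)^{-2/3}$, so the exponent $1/2$ of the first term cannot be increased.

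## V. EXACT TRACKING WITH REFERENCE-BASED GATING

Removing the floor in Theorem 2(a) requires a change of the learner. We make three modifications.

1. The tree is built from the points $x_{\rm ref}(t_i)$, with arbitrary gates and independently of the noise. No leaf may be empty after the first sample. The experts are still trained on the pairs $(x^{(i)},y_i)$.
2. Each mean $\mu_l$ is scaled down, if necessary, so that its Lipschitz constant is at most a prescribed $L_\mu$.
3. Each expert is shifted by its mean residual, and the experts are mixed with the gates evaluated at the reference.

With $\mathbb D_l$ the index set of leaf $l$ and $n_l=|\mathbb D_l|$, the model in (2) becomes
$$\hat\mu(x,t)=\sum_l\omega_l(x_{\rm ref}(t))\Big(\mu_l(x)+\frac1{n_l}\sum_{i\in\mathbb D_l}\big(y_i-\mu_l(x^{(i)})\big)\Big).\tag{11}$$
Put $c_i(s)=\omega_l(x_{\rm ref}(s))/n_l$ if sample $i$ is in leaf $l$ at time $s$, and $c_i(s)=0$ before it arrives. Define
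$$\gamma_i(t)=\int_\tau^t\|G(t-s)\|c_i(s)\,ds,\qquad S(t)=\Big(\sum_i\gamma_i(t)^2\Big)^{1/2},$$
$$R(t)=\int_\tau^t\|G(t-s)\|\sum_ic_i(s)\|x_{\rm ref}(s)-x_{\rm ref}(t_i)\|\,ds.$$
These quantities do not depend on the measurements and can be computed before operation. Assumptions 1 and 2 and condition (4) are not needed for the next result.

**Theorem 3.** Let $f$ be $L_f$-Lipschitz, $x_{\rm ref}$ bounded and $A$ Hurwitz. Let the data be sampled at $t_n=n\tau$ for all $n\ge1$, with i.i.d. $\mathcal N(0,\sigma_{\rm on}^2)$ noise. Put $L_0=L_f+L_\mu$ and $\Gamma=\int_0^\infty\|G(t)\|dt$, and assume $2\Gamma L_0<1$. Then, for every initial state, the model (11) ensures almost surely
$$\limsup_{t\to\infty}\|e(t)\|\le\frac{3\sigma_{\rm on}\limsup_t\sqrt{\log t}\,S(t)+L_0\limsup_tR(t)}{1-2\Gamma L_0}.\tag{12}$$
The right side is zero if both of the following hold:

- $\dot x_{\rm ref}$ is uniformly continuous, and its norm is bounded away from zero.
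- $h(t)=\max_{i:c_i(t)>0}\|x_{\rm ref}(t)-x_{\rm ref}(t_i)\|$ is $o(1/\log t)$.

*Proof:* See Appendix D. ∎

For example, suppose Assumption 2 and (4) hold, and split each full arc without overlap at the median of its reference phases. By (4), every leaf has length at most $(\bar N+C_\tau N^{1/3})/N$, so $h(t)=O(t^{-2/3})$. Hence $e(t)\to0$ almost surely, for any fixed $\bar N\ge2$ and any fixed gain with $2\Gamma L_0<1$. The proof uses only the offsets and the Lipschitz constants of the experts, so this scheme is close in spirit to iterative learning control [14].

## VI. CONCLUSION

The posterior standard deviation of a local expert does not limit the accuracy of LoG-GP control. For periodic references and phase cuts, under the conditions of Theorem 1, the tracking error bound decreases at the parametric rate in the total amount of data. With a small jitter, it continues to do so down to order $1/\bar N$. Reference-based gating with slope-limited, residual-corrected experts removes this floor. Whether (10) holds for axis-aligned cuts or wide overlaps remains open.

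## APPENDIX

In Appendices A–C, the positive constants $C$, $c$ and $a$ depend only on the quantities listed in Theorem 1. They do not depend on $C_0$, which is chosen large at the end. We put $\Lambda=\log(N_*/\delta)$, so that $1\le\Lambda\le L$ and $L\ge C_0$. Data collection is formally stopped when the state first leaves $\Omega$. Appendix B shows that this does not happen on the event of Lemma 2.

### A. Auxiliary Results

**Lemma 1.** For all sufficiently large $k_c$ and all $t\ge0$,
$$\|\exp(At)\|+\int_t^\infty\|G'(v)\|dv\le C\exp(-at),\qquad \int_t^\infty\big(\|G(v)\|+v\|G'(v)\|\big)dv\le\frac C{k_c}\exp(-at).$$
Moreover, $\|A\exp(At)\|\le C\exp(-at)$ for $t\ge1$.

*Proof:* The characteristic polynomial is $D(z)=z^d+k_cP_\lambda(z)$, and $(z\mathrm I-A)^{-1}b=[1\ z\ \cdots\ z^{d-1}]^T/D(z)$. Each entry of the adjugate of $z\mathrm I-A$ has the form $q_1(z)+k_cq_2(z)$, with fixed polynomials of degrees at most $d-1$ and $d-2$.

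Take a fixed contour in the open left half-plane around the roots of $P_\lambda$. On it, $|D|\ge ck_c$. On the circle $|z+k_c|=k_c/2$, we have $D(z)=z^{d-1}(z+k_c)+O(k_c^{d-1})$, so $|D|\ge ck_c^d$. By Rouché's theorem, the two contours enclose $d-1$ roots and one root, respectively.

On the first contour, the resolvent is $O(1)$ and its product with $b$ is $O(1/k_c)$. On the second, the resolvent is $O(1/k_c)$. Cauchy's formula gives, for $j=0,1$ and some $a>0$,
$$\|A^j\exp(At)\|\le C\big(k_c^j\exp(-k_ct/2)+\exp(-2at)\big),$$
$$\|A^jG(t)\|\le C\big(k_c^j\exp(-k_ct/2)+k_c^{-1}\exp(-2at)\big).$$
Since $G'=AG$, the claims follow by integration. ∎

Let $\mathcal F_i$ contain $f$ and everything up to the $i$-th update. For an arc $I$, define
$$\mathbb D_N(I)=\{i\le N:\theta_i\in I\},\qquad n_N(I)=|\mathbb D_N(I)|,\qquad\nu_N(I)=\sum_{i\le N}\Pr(\theta_i\in I\mid\mathcal F_{i-1}).$$

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for all $0\le N\le N_*$ and all grid arcs $I$. Sums run over $\mathbb D_N(I)$.

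- **(E1)** If $n_N(I)\le\bar N$, let $\mu_I$ be the posterior mean for these data and $w_I=f-\mu_I$. Then $w_I$ is bounded by $L$ and $L$-Lipschitz on $\Omega$, and
$$\sum w_I(x^{(i)})^2\le L^2,\qquad\Big|\sum\big(w_I(x^{(i)})+\epsilon_i\big)\Big|\le L^2.$$
- **(E2)** $\max_{i\le N_*}|\epsilon_i|\le L$ and $|\sum\epsilon_i|\le L\sqrt N$.
- **(E3)** $|n_N(I)-\nu_N(I)|\le\bar N^{-1/2}\nu_N(I)+C\Lambda\bar N^{1/2}$.
- **(E4)** $|\#\{i\le N:t_i\in I'\}-N|I'||\le L\sqrt N$ for every arc $I'$.

*Proof:* There are at most $2N_*^5$ pairs $(N,I)$, so union bounds cost $C\Lambda$ in the exponent. We reveal $\xi_i$ and $U_i$ before $\epsilon_i$, which makes $x^{(i)}$ and $\theta_i$ predictable for the noise.

Property (E2) follows from Gaussian martingale tail bounds. For (E3), apply Markov's inequality to the supermartingales $\exp(\pm s(n_N-\nu_N)-s^2\nu_N)$ with $s=\bar N^{-1/2}$. For (E4), the expected count is an average of the counts in (4) over shifts of $I'$. Hoeffding's inequality proves the claim for grid arcs, and any other arc lies between two grid arcs whose lengths differ by at most $2/J$.

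For (E1), use the expansion $k(x,x')=\sum_{j\in\mathbb N_0^d}\chi_j(x)\chi_j(x')$ with
$$\chi_j(x)=\sigma_f\exp(-\|z\|^2/2)\,z^j/\sqrt{j!},\qquad z_i=x_i/l_i.$$
On a ball containing $\Omega$, we have $|\chi_j|+\|\nabla\chi_j\|\le C^{|j|+1}/\sqrt{|j|!}$. Write $f=\sum\zeta_j\chi_j$ with independent standard normal $\zeta_j$. With probability at least $1-\delta/2$, all coefficients satisfy $|\zeta_j|\le C\sqrt{\Lambda+|j|}$. The constant function $1$ also has an expansion in the $\chi_j$, obtained from the series of $\exp(\|z\|^2/2)$. Its coefficients are at most $1/\sigma_f$ because $\sqrt{(2i)!}\le2^ii!$.

Truncate both series at $|j|\le C\Lambda$. This yields $f_0,q_0\in\mathcal H$ such that, on the ball,
$$\|f-f_0\|_{C^1}+\|1-q_0\|_\infty\le1/N_*,\qquad\|f_0\|_k^2+\|q_0\|_k^2\le C\Lambda^{d+1}.$$
The same truncation writes $K$ as a sum of two positive semidefinite matrices, one of rank at most $C\Lambda^d$ and one of trace at most one. Hence $\log\det(\mathrm I+\sigma_{\rm on}^{-2}K)\le C\Lambda^{d+1}$, in agreement with [15].

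We now use the self-normalized inequality of Abbasi-Yadkori [16], in the form of [17, Theorem 1]. Let $v_i$ be predictable elements of a separable Hilbert space, and let $M_N=\sigma_{\rm on}^2\mathrm I+\sum_{i\le N}v_i\otimes v_i$. Then, with probability at least $1-\delta'$ and for all $N$,
$$\Big\|\sum_{i\le N}\epsilon_iv_i\Big\|_{M_N^{-1}}^2\le\sigma_{\rm on}^2\big(\log\det(\sigma_{\rm on}^{-2}M_N)+2\log(1/\delta')\big).$$
With $v_i=k(x^{(i)},\cdot)\mathbf 1\{\theta_i\in I\}$, we get $\|\Phi^*\epsilon\|_{M^{-1}}^2\le C\Lambda^{d+1}$ whenever $n_N(I)\le\bar N$.

Let $\varrho$ be the vector of values of $f-f_0$ at the inputs. Then $M(f_0-\mu_I)=\sigma_{\rm on}^2f_0-\Phi^*\varrho-\Phi^*\epsilon$ and $\|\Phi^*\varrho\|_{M^{-1}}\le\|\varrho\|\le1$. Therefore
$$\sigma_{\rm on}^2\|f_0-\mu_I\|_k^2+\sum(f_0-\mu_I)(x^{(i)})^2=\|f_0-\mu_I\|_M^2\le C\Lambda^{d+1}.$$
The norm of $\mathcal H$ controls both the supremum and the Lipschitz constant, which proves the first three claims of (E1). Finally, $w_I(x^{(i)})+\epsilon_i$ is the residual $y_i-\mu_I(x^{(i)})$. By (5) with $q=q_0$, the sum of the residuals has modulus at most $\sigma_{\rm on}^2\|q_0\|_k\|\mu_I\|_k+2L\le L^2$. ∎

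### B. Proof of Theorem 1

We work on $\mathcal E$. Until the state leaves $\Omega$, (E1) and (7) give $|w|\le L$. Lemma 1 then gives $\|e\|\le C\|e(0)\|+CL/k_c\le C/C_0$. Thus the state never leaves $\Omega$, and $|w|\le L$ at all times.

Let $\psi(t)$ be the real lift of $\phi(x(t))$ close to $t$. Since $\nabla\phi(x_{\rm ref})^T\dot x_{\rm ref}=1$,
$$|\psi(t)-t|\le C\|e(t)\|,\qquad|\dot\psi(t)-1|\le C(\|e(t)\|+\|\dot e(t)\|).\tag{13}$$

Put $N_1=L^{12}$ and, for $N\ge1$,
$$\vartheta_N=\min\{LN^{-1/3},L^3N^{-1/2}\}+\frac{L^3}{k_c\bar N},$$
$$\eta_N=L\big(\vartheta_N+N^{-1/3}+\bar N^{-1/2}\big),\qquad\alpha_N=L\vartheta_N+\frac{L^{5/2}}{\bar N}.$$
For $N=0$, use the values at $N=1$. We record three elementary facts.

- **(F1)** The three sequences are nonincreasing, and their products with $\sqrt N$ are nondecreasing. For $s\in[t/2,t]$, their values at $N(s)$ are at most twice those at $N(t)$.
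- **(F2)** For $N\ge N_1/3$, we have $cL^3N^{-1/2}\le\vartheta_N\le CL^{-3}$ and $\eta_N\le CL^{-2}$.
- **(F3)** Since $t\ge\tau N(t)$, we have $\exp(-at/2)\le C\vartheta_{N(t)}/L$.

Let $t^*=\inf\{t:\|e(t)\|>\vartheta_{N(t)}\}$, which is positive. It suffices to show that $t^*=\infty$. For the tree after $N$ samples, write $h_l=|I_l|$, $n_l=n_N(I_l)$ and $w_l=f-\mu_l$. Define $W(\theta)=w_l(x_{\rm ref}(\theta))$ for $\theta\in I_l$.

**Lemma 3.** Let $t<t^*$ and $N=N(t)\ge1$. Every arc $I$ satisfies
$$|n_N(I)-N|I||\le CN\vartheta_N.\tag{14}$$
Every leaf other than the root satisfies
$$\bar N/4\le Nh_l\le2\bar N,\qquad\eta_N|n_l/N-h_l|\le C\alpha_Nh_l.\tag{15}$$
Moreover,
$$\sup|W|+|w(t)|\le C\eta_N,\tag{16}$$
$$|\dot\psi(t)-1|\le\sqrt L\,\eta_N\le1/2\qquad\text{if }N\ge N_1/3.\tag{17}$$

*Proof:* **Step 1: arbitrary arcs.** Partition $\{1,\dots,N\}$ into the dyadic blocks $\mathcal B_n=\{i:n/2<i\le n\}$ for $n=N,\lfloor N/2\rfloor,\lfloor N/4\rfloor,\dots,1$. By (F1), sums over these $n$ satisfy $\sum n\vartheta_n\le CN\vartheta_N$ and $\sum n\eta_n\le CN\eta_N$. By (13),
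$$|\theta_i-t_i|+\|x^{(i)}-x_{\rm ref}(\theta_i)\|\le C\vartheta_i.\tag{18}$$
Apply (E4) to $I$ lengthened and shortened by $C\vartheta_n$ at both ends. This shows that the count of block $\mathcal B_n$ differs from $|\mathcal B_n||I|$ by at most $Cn\vartheta_n$. Summation proves (14).

The remaining claims are proved by induction on $N$.

**Step 2: grid arcs.** We claim that every grid arc satisfies
$$|n_N(I)-N|I||\le(N|I|+\bar N)/100.\tag{19}$$
For $N\le\bar N^{3/2}$, this follows from (14), because $L^3\le\bar N^{1/8}$ gives $N\vartheta_N\le2\bar N^{7/8}$.

Now let $N>\bar N^{3/2}$. Then $\tau_J\ge\bar N^{-1/2}$, $\vartheta_N\le2\bar N^{-5/8}$ and $\eta_N\le4L\bar N^{-1/2}$. Put $\omega_I(\theta)=\Pr(\theta+U\in I)$, whose integral over $\mathbb S$ is $|I|$. The trajectory up to time $i\tau$ is determined by $\mathcal F_{i-1}$. Hence $\nu_N(I)=\sum_iP_i$, and we compare $P_i$ with $Q_i$, where
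$$P_i=\frac1{\tau_J}\int_{i\tau-\tau_J}^{i\tau}\omega_I(\psi(s))\,ds,\qquad Q_i=\frac1{\tau_J}\int_{\psi(i\tau-\tau_J)}^{\psi(i\tau)}\omega_I(\theta)\,d\theta.$$

Remove the indices $i\le N_1$ from all blocks, at a total cost of at most $N_1$. Fix $\theta\in\mathbb S$ and count, with multiplicity, the intervals $[\psi(i\tau-\tau_J),\psi(i\tau)]$, $i\in\mathcal B_n$, that cover it. By (13) and (4), this number is $|\mathcal B_n|\tau_J+O(n\vartheta_n)$. Integrating against $\omega_I$ gives
$$\sum_{i\in\mathcal B_n}Q_i=|\mathcal B_n||I|+O(|I|n\vartheta_n/\tau_J).$$
By (17) for the earlier models, $|P_i-Q_i|\le\min\{1,4\sqrt L\eta_n\}Q_i$. Summing over the blocks yields
$$|\nu_N(I)-N|I||\le N_1+C|I|\sum_nn\big(\sqrt L\eta_n+\vartheta_n/\tau_J\big).\tag{20}$$
With (E3) and $N_1\le\bar N^{1/2}$, we obtain
$$|n_N(I)-N|I||\le C(N|I|+\bar N)\big(L^{3/2}\bar N^{-1/2}+\bar N^{1/2}\vartheta_N\big).\tag{21}$$
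The last factor is at most $3\bar N^{-1/8}$, which proves (19).

**Step 3: leaves.** By (19), a single cell never holds $\bar N$ samples, so no data is discarded. A leaf other than the root holds fewer than $\bar N$ samples. The arc of its parent holds at least $\bar N$ and has length at most $3h_l$. Hence (19) gives $\bar N/4\le Nh_l\le2\bar N$. Applying (19) at $N$ and at $\lfloor N/2\rfloor$ shows that the leaf holds at least $\bar N/10$ samples with $i>N/2$.

For $\bar N\le N\le\bar N^{3/2}$, we have $\eta_N\le4LN^{-1/3}$, so (14) gives
$$\eta_N|n_l/N-h_l|\le CL\vartheta_Nh_lN^{2/3}/\bar N\le CL\vartheta_Nh_l.$$
For larger $N$, multiply (21) by $\eta_N/N$ and use $\eta_N\le4L\bar N^{-1/2}$. This proves (15).

**Step 4: pointwise error.** Put $\rho=N^{-1/3}+C'\vartheta_N$. By (14), for a suitable constant $C'$, every arc of length $\rho$ holds at least $N^{2/3}/2$ samples with $i>N/2$.

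Fix $\theta\in I_l$. If $h_l\ge\rho$, take a subarc of $I_l$ of length $\rho$ that contains $\theta$. If $h_l<\rho$ and $l$ is not the root, take $I_l$ itself. In both cases, the sum of squares in (E1) shows that this arc holds a sample with $i>N/2$ and
$$|w_l(x^{(i)})|\le CL(N^{-1/3}+\bar N^{-1/2}).$$
By (18), this sample lies within $C\rho$ of $x_{\rm ref}(\theta)$. Lipschitz continuity gives $|W(\theta)|\le C\eta_N$. In the remaining case, $\rho>1$ and $|W|\le L\le C\eta_N$.

Every leaf active at $x(t)$ has its arc within $1/J$ of $\psi(t)$. Thus (13), Lipschitz continuity and (7) give $|w(t)|\le C\eta_N$. The constant in (16) depends only on (14) and (19), so it does not grow during the induction.

**Step 5: phase velocity.** We have
$$\dot e(t)=A\exp(At)e(0)+bw(t)+\int_0^tG'(t-s)w(s)\,ds.$$
For $N\ge N_1/3$ we have $t\ge1$. Use (16) for $s\ge t/2$ and $|w|\le L$ otherwise. Lemma 1, (F1) and (F3) give $\|\dot e(t)\|\le C\eta_N$. For large $C_0$, (13) and (F2) then imply (17). ∎

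The next lemma shows that averages of $w$ obey a smaller bound than (16).

**Lemma 4.** Suppose $N(s)=N\ge N_1/3$ on an interval $[s_1,s_2)\subset[0,t^*)$ of length at most one. Then
$$\Big|\int_{s_1}^{s_2}w(s)\,ds\Big|\le C\alpha_N(s_2-s_1)+C\vartheta_N/L.\tag{22}$$

*Proof:* Let $I$ be an arc, and let $l(i)$ be the leaf of sample $i$. Decompose $I$ into complete non-root leaves and at most two remaining arcs, each inside one leaf. By (15), there are at most $4N|I|/\bar N$ complete leaves. Sums below run over $\mathbb D_N(I)$.

**(a) Cancellation at the training inputs.** The complete leaves form a grid arc. On it, use the residual bound in (E1) for each leaf and (E2) for the total noise. On the remaining arcs, use the sum of squares in (E1) and the Cauchy–Schwarz inequality. This gives
$$\frac1N\Big|\sum w_{l(i)}(x^{(i)})\Big|\le\frac{4L^2}{\bar N}|I|+\frac{3L}{\sqrt N}.$$

**(b) Projection onto the orbit.** By (18), $|w_{l(i)}(x^{(i)})-W(\theta_i)|\le CL\vartheta_i$. Applying (14) to the dyadic blocks and using that $n\vartheta_n^2$ is nondecreasing, we get
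$$\frac1N\sum\vartheta_i\le\frac CN\sum_n\vartheta_n(n|I|+n\vartheta_n)\le C\vartheta_N(|I|+\Lambda\vartheta_N).\tag{23}$$
By (F2), replacing $w_{l(i)}(x^{(i)})$ by $W(\theta_i)$ in (a) costs at most $CL\vartheta_N|I|+C\vartheta_N/L$.

**(c) Quadrature.** On an arc $I'$ inside one leaf, $W$ is $CL$-Lipschitz. Integration by parts, as in Koksma's inequality [13], together with (14) and (16), gives
$$\Big|\frac1N\sum_{i\in\mathbb D_N(I')}W(\theta_i)-\int_{I'}W\Big|\le C\eta_N\Big|\frac{n_N(I')}N-|I'|\Big|+CL\vartheta_N|I'|.$$
For a complete leaf, the first term is at most $C\alpha_Nh_l$ by (15). For a remaining arc, it is at most $C\eta_N\vartheta_N\le C\vartheta_N/L$. Combining (a)–(c) with (F2), we obtain
$$\Big|\int_IW\Big|\le C\alpha_N|I|+C\vartheta_N/L.\tag{24}$$

**(d) The actual trajectory.** The ramps have total length at most $1/N_*$. By (17), the time spent on them during $[s_1,s_2)$ is at most $C/N_*$. Off the ramps, only one expert is active, and $|w(s)-W(\psi(s))|\le CL\vartheta_N$. Furthermore,
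$$\int_{s_1}^{s_2}W(\psi(s))\,ds=\int_{\psi(s_1)}^{\psi(s_2)}W(\theta)\,d\theta+\int_{s_1}^{s_2}W(\psi(s))(1-\dot\psi(s))\,ds.$$
The first integral on the right has a range of length at most $\frac32(s_2-s_1)$. It is bounded by applying (24) to at most two arcs. By (16), (17) and (F2), the last integrand has modulus at most
$$C\sqrt L\eta_N^2\le CL^{5/2}\big(\vartheta_N^2+N^{-2/3}+1/\bar N\big)\le C\alpha_N.$$
The ramps contribute at most $CL/N_*\le C\vartheta_N/L$. This proves (22). ∎

We now complete the proof of Theorem 1. Let $t<t^*$ and $N=N(t)$.

Suppose first that $N<N_1$. Then $\eta_N\le3L\vartheta_N$. Split the convolution in the solution of (3) at $t/2$. Lemma 1, (16), (F1) and (F3) give
$$\|e(t)\|\le C\eta_N/k_c+C\exp(-at/2)\le C\vartheta_N/C_0.$$
Before the first sample, $|w|\le L\le\eta_0$ takes the place of (16).

Suppose next that $N\ge N_1$. By Fubini's theorem,
$$e(t)=\exp(At)e(0)-\int_0^\infty G'(v)\int_{\max\{t-v,0\}}^tw(s)\,ds\,dv.$$
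For $v\le t/2$, cut the inner interval at the multiples of $\tau$. There are at most $2+v/\tau$ pieces, and Lemma 4 applies to each. The inner integral therefore has modulus at most $C\alpha_Nv+C(1+v)\vartheta_N/L$. For $v>t/2$, it has modulus at most $Lv$. Lemma 1 and (F3) yield
$$\|e(t)\|\le C\alpha_N/k_c+C\vartheta_N/L\le C\big(C_0^{-1}+L^{-1/2}\big)\vartheta_N.$$

For large $C_0$, both cases give $\|e(t)\|\le\vartheta_{N(t)}/2$ on $[0,t^*)$. The error is continuous, $N(\cdot)$ is a right-continuous step function, and $\vartheta_{N+1}\ge\vartheta_N/\sqrt2$. Hence $t^*$ cannot be finite, which proves (10). ∎

### C. Proof of Theorem 2

Put $\ell=\log\bar N$. In both cases, $L$ is bounded by a power of $\ell$. Thus Theorem 1 and all estimates of Appendix B hold on $\mathcal E$ for large $\bar N$. Integrating the last row of (3) gives
$$\Big|\int_s^{s+1}w\Big|\le Ck_c\max_{[s,s+1]}\|e\|.\tag{25}$$

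**Part (a).** Here $\vartheta_{N_*}\le2/(L^2\bar N)$. Let $\mathcal E'$ be the event on which the following two bounds hold for all $N\le N_*$ and all grid arcs $I$:

- (E3) holds with $\ell$ in place of $\Lambda$.
- $|\sum_{i\in\mathbb D_N(I)}\epsilon_i|\le C\sqrt{\ell\bar N}$ whenever $n_N(I)\le\bar N$.

The first bound is obtained as in Lemma 2. The second follows from the martingales $\exp(\pm s\sum\epsilon_i-s^2\sigma_{\rm on}^2n_N(I)/2)$ with $s=\sqrt{\ell/\bar N}$. For suitable constants, $\Pr(\mathcal E'\mid f)\ge1/2$.

The feature $\chi_0$ is bounded below on $\Omega$. The remainder $f-\zeta_0\chi_0$ is independent of $\zeta_0$ and is bounded by $C$ on $\Omega$ with probability at least $1/2$. Hence $\mathcal E''=\{\min_\Omega f\ge\ell^2\}$ has probability at least $\exp(-C\ell^4)$, and
$$\Pr(\mathcal E\cap\mathcal E'\cap\mathcal E'')\ge\tfrac12\exp(-C\ell^4)-\delta>\delta.$$
We work on this intersection and first sharpen Lemma 3.

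For $\bar N^2\le N\le N_*$, we have $h_l\le2/\bar N$, $n_l\ge\bar N/10$ and $N\vartheta_N^2\le\bar N^{1/4}$. Compare $W(\theta)$ with the average of $w_l(x^{(i)})$ over its leaf. By (E1), (18) and (23),
$$|W|\le C\sqrt{\ell/\bar N}+CL^2/\bar N+CL\big(h_l+\vartheta_N+\Lambda N\vartheta_N^2/\bar N\big)\le C\sqrt{\ell/\bar N}.$$
The end of Step 4 and Step 5 then give $|\dot\psi-1|\le C\sqrt{\ell/\bar N}$ for $N\ge3\bar N^2$.

Now let $N=N_*$. In (20), we may replace $\sqrt L\eta_n$ by $C\sqrt{\ell/\bar N}$ for $n\ge9\bar N^2$. The terms $n\sqrt L\eta_n$ of the earlier blocks sum to $O(L^{3/2}\bar N^{3/2})=o(N\bar N^{-1/2})$. With $\tau_J=\tau$ and the sharpened (E3), we get $|n_l/N-h_l|\le Ch_l\ell\bar N^{-1/2}$.

Insert these three bounds into steps (b)–(d) of Lemma 4 with $I=\mathbb S$. Note that $\psi(s+1)-\psi(s)=1+O(\vartheta_N)$, and that $L\vartheta_N$ and $L/\sqrt N$ are $o(1/\bar N)$. Using (E2) for the total noise, we obtain for all $s\ge N_*\tau$
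$$\int_s^{s+1}w=\frac1N\sum_{i\le N}\big(y_i-\mu_{l(i)}(x^{(i)})\big)+O(\ell^{3/2}/\bar N).$$

For each leaf, choose $z_l\in x_{\rm ref}(I_l)$ and apply (5) with $q=k(z_l,\cdot)/\sigma_f^2$. On the samples of the leaf, $|1-q(x^{(i)})|\le C(\vartheta_i^2+h_l^2)$, and the residuals have modulus at most $2L$. The average residual therefore equals
$$\frac{\sigma_{\rm on}^2}{\sigma_f^2N}\sum_l\mu_l(z_l)+O\big(L\Lambda\vartheta_N^2+L/\bar N^2\big).$$
There are at least $N/\bar N$ leaves, and $\mu_l(z_l)\ge\ell^2-1$. Thus $\int_s^{s+1}w\ge c\ell^2/\bar N$ for all $s\ge N_*\tau$. Together with (25), this proves (a).

**Part (b).** We may assume $p<2/3$. Suppose that $\mathcal E$ and the stated error bound both hold, and put $\vartheta_n'=L^mn^{-p}$. Since $t_i=i\tau$, Step 1 of Lemma 3 can use (4) in place of (E4). This gives (14) and (18) with $\vartheta'$ in place of $\vartheta$.

Repeat Lemma 4 for $I=\mathbb S$ and $N=N_*$, using $\eta_N\le4LN^{-1/3}$.

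- The average residual has modulus at most $4L^2/\bar N\le4L^2N^{-2/3}$.
- Step (b) costs $CLN^{-1}\sum_i\vartheta_i'\le CL\vartheta_N'$.
- Step (c) costs $C\vartheta_N'(\eta_NN/\bar N+L)\le CL\vartheta_N'$.
- Step (d) costs $CL\vartheta_N'+CL^{5/2}N^{-2/3}$.

Consequently, for $s\ge N_*\tau$,
$$\Big|\int_s^{s+1}w+\frac1N\sum_{i\le N}\epsilon_i\Big|\le CL^{m+3}N^{-p}.$$
With (25), this implies $|N^{-1/2}\sum_{i\le N}\epsilon_i|\le CL^{m+5}N^{1/2-p}$. The right side tends to zero, while the normalized sum has law $\mathcal N(0,\sigma_{\rm on}^2)$. Since also $\Pr(\mathcal E)\to1$, claim (b) follows. ∎

### D. Proof of Theorem 3

Condition on the trees, so that all $c_i$ are deterministic. We may assume that the right side of (12) is finite. With $w_l=f-\mu_l$, the model (11) gives, for $s\ge\tau$,
$$w(s)=\sum_ic_i(s)\big(w_{l(i)}(x(s))-w_{l(i)}(x^{(i)})-\epsilon_i\big),\qquad\sum_ic_i(s)=1.$$
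Put $Z(t)=\int_\tau^tG(t-s)\sum_ic_i(s)\epsilon_i\,ds$. Each $w_l$ is $L_0$-Lipschitz, so
$$\begin{aligned}\|e(t)\|\le{}&\|\exp(A(t-\tau))e(\tau)\|+\|Z(t)\|+L_0R(t)\\&+L_0\int_\tau^t\|G(t-s)\|\|e(s)\|\,ds+L_0\sum_i\gamma_i(t)\|e(t_i)\|.\end{aligned}\tag{26}$$

The vector $Z(t)$ is centered Gaussian with $\mathbb E\|Z(t)\|^2\le\sigma_{\rm on}^2S(t)^2$. Gaussian concentration gives
$$\Pr\big(\|Z(t)\|>\sigma_{\rm on}S(t)(1+v)\big)\le\exp(-v^2/2).$$
Apply this at the times $t=\sqrt j$ with $v=\sqrt{3\log j}$. The probabilities are summable. These times have spacing $O(1/t)$, and almost surely $\|\dot Z(t)\|=O(\max_{i\le t/\tau}|\epsilon_i|)=O(\sqrt{\log t})$. The Borel–Cantelli lemma therefore gives, almost surely,
$$\limsup_t\|Z(t)\|\le3\sigma_{\rm on}\limsup_t\sqrt{\log t}\,S(t).$$

We have $\sum_i\gamma_i\le\Gamma$ and $2\Gamma L_0<1$. Taking suprema over finite horizons in (26) shows that $e$ is bounded. For each fixed $i$, $\gamma_i(t)\le S(t)\to0$. Hence each of the last two terms of (26) has upper limit at most $\Gamma L_0\limsup_t\|e(t)\|$. Rearranging proves (12).

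For the last claim, uniform continuity provides a fixed length such that, on every time interval of this length, $x_{\rm ref}$ advances in one direction at a speed bounded below. It therefore spends time $O(h)$ per unit interval in any ball of radius $h$. Since $G$ decays exponentially, both $\max_i\gamma_i(t)$ and $R(t)$ are
$$O\Big(\sup_{s\ge t/2}h(s)+\exp(-ct)\Big)=o(1/\log t).$$
Finally, $S(t)^2\le\Gamma\max_i\gamma_i(t)$, so the right side of (12) vanishes. ∎
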